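\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}

\begin{document}

\begin{center}
{\bf FINITE SIZE CORRECTIONS FOR THE BEST CODES\\
ON THE ERASURE CHANNEL WITH A LARGE ALPHABET}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}
\centerline{{\bf Abstract}}
We consider arbitrary codes with $q^k$ messages on the $q$-ary erasure channel, where $q$ is fixed and exceeds an absolute constant. For prime powers $q$ we find the exact asymptotics of the least error probability: up to a factor $1+o(1)$ at every rate strictly between the critical rate and capacity, and up to $o(n^{-1/2})$ at capacity, $n$ being the length. Random linear codes attain the optimum. Codes with independent random words, the analogue of Derrida's model, do not. If $q$ is large and is not a prime power, the same expression is a lower bound, and no sequence of codes attains it.

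\section*{1. Introduction.}

Derrida's model [1] describes a code with independent random words, and such a code reaches capacity [2]. Hakobyan, Sahakyan and Daj [3] calculated the magnetization of this model, which plays the role of the probability of correct decoding, at a rate equal to the capacity of the Gaussian channel. They found $1/2$ with corrections of orders $\ln N/\sqrt N$ and $1/\sqrt N$. For information theory the question behind such a calculation is whether another code can have a better correction, and what the best correction is. We answer it for erasure channels whose alphabet size is a large prime power, when the message consists of a whole number of symbols.

Above the critical rate, the least error probability of erasure channels has long been known up to a constant factor [4]; see [5,6,7] for refined bounds on these and other channels. The standard converse counts the possible received words [5,8]. It is attained by maximum distance separable codes, but for fixed $q$ the nontrivial ones have bounded length. Ensemble averages have been calculated for random linear codes [9] and for independent words [10]. To our knowledge, the constant gap between the converse and these averages has not been closed for the channels considered here.

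Our main result is a converse that holds for all codes, linear or not, and agrees with the random linear ensemble. We show first that, in any code, $h$ words of a typical short decoding list agree on a fraction at least $q^{1-h}-o(1)$ of the unreceived positions. We then show that under this constraint no list can be resolved faster than an affine space. The case of equality produces an affine space of order $q$, which is why prime powers appear.

Related structures occur in the work of Stinson [11] on extremal hash families and designs, and in the almost affine codes of Simonis and Ashikhmin [12]. We do not compute the threshold for $q$, and we make no claim about the Gaussian channel.

\section*{2. Finite size corrections to the error probability.}

A code is any map from $q^k$ equiprobable messages to $\{1,\dots,q\}^n$. Each symbol is erased independently with a fixed probability $p\in(0,1)$. Let $S\sim{\rm Bin}(n,1-p)$ be the number of received symbols, and let $P_e$ be the error probability of the optimal decoder. Throughout,
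\begin{equation}
\frac kn\to R,\qquad \frac{1-p}{1-p+qp}<R\le 1-p,\qquad
\beta=\frac{(1-R)(1-p)}{Rp}\in[1,q).
\label{range}
\end{equation}
The two ends of this interval are the critical rate and the capacity. The finite size correction of a code is
\[
D=\frac{P_e-\Pr(S<k)}{\Pr(S=k)} .
\]
Let $D_n^*$ be its minimum over all codes, and put
\begin{equation}
\Pi_q(\beta)=\prod_{i\ge1}\frac{(1-q^{-i})^2}{(1-\beta q^{-i})(1-\beta^{-1}q^{-i})},\qquad
D_q(\beta)=\frac{\Pi_q(\beta)-1}{\beta-1},\qquad D_q(1)=0 .
\end{equation}

\begin{theorem}
There is an absolute constant $q_0$ such that the following holds for every fixed $q\ge q_0$, under {\rm(\ref{range})}.

{\rm(a)} If $q$ is a prime power, then $D_n^*\to D_q(\beta)$, and random linear codes attain this limit. In particular, for $R<1-p$,
\[
\min P_e=(1+o(1))\,\Pi_q(\beta)\,\Pr(S<k).
\]

{\rm(b)} If $q$ is not a prime power, then $\liminf D_n^*>D_q(\beta)$.

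{\rm(c)} For independent uniform codewords, the mean of $D$ tends to a limit strictly greater than $D_q(\beta)$. This part holds for every $q\ge3$.
\end{theorem}

Reveal the positions in uniformly random order. After $s$ positions the messages fall into \emph{lists}, on each of which the revealed symbols are constant. The optimal error probability given $S=s$ is
\[
\varepsilon_s=1-q^{-k}\,\E(\mbox{number of nonempty lists}).
\]
With $\omega_j=\Pr(S=k+j)/\Pr(S=k)$ we have
\begin{equation}
D=\sum_j\omega_j\,(\varepsilon_{k+j}-1_{j<0}),\qquad 1-\varepsilon_{k+j}\le q^j .
\label{Dsum}
\end{equation}
Here $\omega_j\to\beta^j$ for fixed $j$, and $\omega_j\le\omega_1^j$ for all $j$ by log-concavity. The counting converse is the consequence $\liminf D\ge-1/(q\beta-1)$ of (\ref{Dsum}).

\medskip\noindent{\bf Random linear codes.}
Consider the Markov chain $N_s$ that starts at $q^r$ and, from the state $N$, stays with probability $1/N$ and otherwise moves to $N/q$. It is defined for every $q\ge2$. For a prime power $q$ and $r=k$, it is the list size of a code whose symbols are independent uniform linear forms on $\mathbb F_q^k$.

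Put $\varphi_r=\sum_{s\ge0}\beta^s\,\E(1-1/N_s)$. Conditioning on the first step gives
\begin{equation}
\varphi_0=0,\qquad
\varphi_r=1-q^{-r}+\beta\left[q^{-r}\varphi_r+(1-q^{-r})\varphi_{r-1}\right].
\label{rec}
\end{equation}
For $\beta=1$ the solution is $\varphi_r=r$, an instance of the area theorem [13].

The polynomial $p_i(N)=\prod_{l<i}(N-q^l)$, with $l\ge0$, is an eigenfunction of the chain with eigenvalue $q^{-i}$. In particular $\E(1-1/N_s)\le\E(N_s-1)\le q^{r-s}$, so $\varphi_r$ is finite. Also $\E(1/N_s)\le q^{s-r}$. On the powers of $q$, Newton interpolation gives $1/N=\sum_{i\ge0}(-1)^iq^{-i(i+1)/2}p_i(N)$. Therefore, as $r\to\infty$,
\begin{equation}
\E\Big(1-\frac1{N_{r+j}}\Big)\to\bar\varepsilon_j
=-\sum_{i\ge1}(-1)^iq^{-i(i+1)/2-ij}
=\sum_{i\le0}(-1)^iq^{-i(i+1)/2-ij}.
\label{epsbar}
\end{equation}
The two series agree because the terms $i$ and $-2j-1-i$ of the bilateral series cancel.

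For $1<\beta<q$, use the first series when $j\ge0$ and the second when $j<0$. This gives
\[
\sum_j\beta^j\bar\varepsilon_j=-\sum_{i\in\mathbb Z}\frac{(-1)^iq^{-i(i+1)/2}}{1-\beta q^{-i}}=\frac{\Pi_q(\beta)}{\beta-1}.
\]
The last equality is the classical partial fraction expansion of the reciprocal of a theta function; see [14]. By dominated convergence and continuity at $\beta=1$, for all $1\le\beta<q$,
\begin{equation}
D_q(\beta)=\sum_j\beta^j(\bar\varepsilon_j-1_{j<0})
=\lim_{r\to\infty}\Big(\beta^{-r}\varphi_r-\sum_{j=-r}^{-1}\beta^j\Big).
\label{limit}
\end{equation}
Dominated convergence in (\ref{Dsum}) shows that the mean of $D$ over random linear codes tends to $D_q(\beta)$. This is the upper bound in (a). For $\beta>1$ we have $\Pr(S<k)/\Pr(S=k)\to1/(\beta-1)$, which gives the second form of (a).

\medskip\noindent{\bf Independent words.}
Here the mean of $\varepsilon_{k+j}$ is at most $q^{-j}$ and tends to $1-(1-e^{-\lambda})/\lambda$, where $\lambda=q^{-j}$. For $j\ge0$ this limit is at least $\lambda/e$, while $\bar\varepsilon_j\le\lambda/q$. For $j<0$ it is at least $1-q^j$, while $\bar\varepsilon_j\le1-q^j+q^{2j-1}$. So the limit of the mean of $D$ exceeds $D_q(\beta)$ by at least
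\[
e^{-1}-(q^{-1}-q^{-3}+q^{-6})-(q^3-q)^{-1},
\]
which is positive for $q\ge3$. This proves (c).

\section*{3. Calculation of the lower bound.}

Let $L$ be a finite set. A \emph{column} is a random map $\xi:L\to\{1,\dots,q\}$. Write $\alpha(F)=\Pr(\xi\mbox{ is constant on }F)$, and call the law of $\xi$ \emph{admissible} if
\begin{equation}
\alpha(F)\ge q^{1-|F|}\qquad\mbox{for every nonempty }F\subset L .
\label{adm}
\end{equation}
A list of a code has a natural column, namely its symbols at a uniformly chosen unrevealed position. After $s$ positions we denote the corresponding function $\alpha$ by $\alpha_s$.

\begin{lemma}
Fix $N_0$ and $\gamma\in(0,1)$, and let $s\to\infty$ and $n-s\to\infty$. Let $L$ be the list of a uniform message $X$ after $s$ positions. Uniformly over codes, the probability that $|L|\le N_0$ and some nonempty $F\subset L$ has $\alpha_s(F)<q^{1-|F|}-\gamma$ tends to zero.
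\end{lemma}

\begin{proof}
Given $L$, the message $X$ is uniform on $L$. At the cost of a factor $N_0$ we may therefore require $X\in F$.

Let $L'$ be the list of $X$ after $s-l$ positions. It divides into at most $q^l$ lists, so
\[
\Pr(|L'|>Aq^l,\ |L|\le N_0)\le N_0/A .
\]
For large $n$, a set $F$ as in the statement has $\alpha_{s-l}(F)\le q^{1-|F|}-\gamma/2$. A set with this property stays in one list for the next $l$ positions with probability at most $\alpha_{s-l}(F)^l$. If $|L'|\le Aq^l$, the union bound over the sets $F\subset L'$ containing $X$ gives
\[
\sum_{h=2}^{N_0}(Aq^l)^{h-1}(q^{1-h}-\gamma/2)_+^l\le N_0A^{N_0}(1-\gamma/2)^l .
\]
Let $n$, then $l$, then $A$ tend to infinity.
\end{proof}

Now consider an arbitrary admissible law. Let $\PP_t(L)$ be the partition of $L$ into nonempty classes generated by $t$ independent columns, and put
\[
\Psi(L)=\sum_{t\ge0}\beta^t\,\E\big(|L|-|\PP_t(L)|\big)\in[0,\infty].
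\]
For an affine space of dimension $r$ with uniform affine forms as columns, $\Psi=q^r\varphi_r$.

Call $Z\subset L$ \emph{tight} if the following three conditions hold:
\begin{itemize}
\item $|Z|=q$ or $|Z|\ge q^2$;
\item every pair in $Z$ has $\alpha=1/q$;
\item almost surely, the column is constant on $Z$ or divides $Z$ into $q$ equal parts.
\end{itemize}

\begin{proposition}
There is an absolute constant $q_0$ with the following property. For $q\ge q_0$ and $1\le\beta<q$ there are a convex function $f\ge0$ on $[0,\infty)$, with $f(0)=0$ and $f(q^r)=q^r\varphi_r$ for $r\ge0$, and numbers $g(Z)\ge0$, such that every admissible law satisfies
\begin{equation}
\Psi(L)\ge f(|L|)+G(L),\qquad G(L)=\sum_{t\ge0}\beta^t\,\E\sum_{Z\in\PP_t(L)}g(Z).
\label{main}
\end{equation}
The number $g(Z)$ is a continuous function of the law of the column on $Z$. If $|Z|\ge q$ and $g(Z)=0$, then $Z$ is tight.
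\end{proposition}

The proof is given in Appendices A and B. From now on $q\ge q_0$.

\begin{lemma}
If $G(L)=0$ for some admissible law with $|L|>q^2$, then $q$ is a prime power.
\end{lemma}

\begin{proof}
Call a set a flat if it is a class of some $\PP_t(L)$ with positive probability. Nonempty intersections of flats are flats, and all flats with at least $q$ points are tight. By successive division, their sizes are powers of $q$, and some flat $Z$ has $q^3$ points.

On a tight set of size $N$, averaging $\alpha=1/q$ over pairs shows that the column is constant with probability exactly $1/N$. For $F\subset Z$, let $\langle F\rangle$ be the least flat containing $F$. A column that is constant on $F$ is almost surely constant on $\langle F\rangle$. Hence
\[
1/|\langle F\rangle|=\alpha(F)\ge q^{1-|F|}.
\]
Thus two points of $Z$ lie in a unique flat of size $q$, which we call a line. Three noncollinear points lie in a flat of size $q^2$. That flat contains the line through any two of its points, so it is an affine plane of order $q$. The three points generate it: a subspace containing them has at least $q^2-q+1$ points, whereas a proper subspace has at most $q+1$, one on each line through an outside point.

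Buekenhout's theorem [15] states that a linear space with at least four points on every line, in which any three noncollinear points generate an affine plane, is an affine space. So $Z$ is an affine space of dimension three and order $q$. Such a space is coordinatized by a field with $q$ elements.
\end{proof}

The admissible laws on a fixed set form a compact set, on which $G$ is lower semicontinuous. So for every $A$ there is $g_A\ge0$ such that $G(Z)\ge g_A|Z|$ whenever $q^2<|Z|\le A$, and $g_A>0$ if $q$ is not a prime power. It follows from (\ref{main}) that, for all $t$,
\begin{equation}
\Psi(L)\ge f(|L|)+g_A\beta^t\,\E\sum_{Z\in\PP_t(L),\ q^2<|Z|\le A}|Z| .
\label{gap}
\end{equation}

\begin{lemma}
Fix $A$, $r\ge3$ and $\gamma>0$. For a sequence of codes satisfying {\rm(\ref{range})}, let $\mu_n$ be the probability that the list of a uniform message after $k-3$ positions has size in $(q^2,A]$. There is $T\ge r$ such that
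\[
\liminf_{n\to\infty}\Big[\sum_{t=0}^T\beta^t\varepsilon_{k-r+t}-g_A\beta^{r-3}\mu_n\Big]\ge\varphi_r-\gamma .
\]
\end{lemma}

\begin{proof}
Condition on the first $k-r$ positions. For a list $L$ at that time, let $\PP'_t(L)$ be its partition by the next $t$ positions, and put
\[
H_T(L)=\E\Big[\sum_{t=0}^T\beta^t(|L|-|\PP'_t(L)|)-g_A\beta^{r-3}\!\!\sum_{Z\in\PP'_{r-3}(L),\ q^2<|Z|\le A}\!\!|Z|\Big].
\]
The bracket in the lemma equals $q^{-k}\E\sum_LH_T(L)$.

Let $\ell$ be a supporting line of $f$ at $q^r$, with slope $\sigma\ge0$. Then $\ell(0)\le0$ and $\ell(N)\le\sigma N$. The $q^{k-r}$ lists, empty ones included, have mean size $q^r$. Hence $\sum_L\ell(|L|)\ge q^k\varphi_r$, where the sum is over the nonempty lists. It remains to compare $H_T(L)$ with $\ell(|L|)$.

Put $\sigma'=\sigma+g_A\beta^{r-3}$. Every list has $H_T(L)\ge\ell(|L|)-\sigma'|L|$. Choose an integer $T_0\ge2\sigma'$ and put $N_0=2q^{T_0}$. Since $|\PP'_t(L)|\le q^t$, we have $H_T(L)\ge\ell(|L|)$ whenever $|L|>N_0$ and $T\ge T_0$.

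For $|L|\le N_0$, sample the further positions with replacement. For fixed $T$ this changes $H_T$ by $o(1)$. Then $H_T$ is a continuous function of the column law and increases with $T$. By (\ref{gap}), its limit is at least $\ell(|L|)$ on admissible laws. By compactness, there is one $T$ for which $H_T>\ell(|L|)-\gamma$ on a neighbourhood of the admissible laws, for all sizes up to $N_0$. By Lemma 2, the lists of size at most $N_0$ whose laws lie outside these neighbourhoods contain $o(q^k)$ messages on average. Summing over the lists proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem 1(a),(b)]
In (\ref{Dsum}), discard the terms with $j>T-r$, and bound the terms with $j<-r$ from below by $-(q\omega_1)^j$. Apply Lemma 5, let $\gamma\to0$, and then let $r\to\infty$. By (\ref{limit}), every sequence of codes satisfies
\begin{equation}
\liminf D\ge D_q(\beta)+g_A\beta^{-3}\liminf\mu_n .
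\label{final}
\end{equation}
This proves (a).

For (b), suppose that $D\to D_q(\beta)$ along a sequence of codes. By (\ref{Dsum}) and the monotonicity of $\varepsilon_s$,
\[
\limsup\varepsilon_{k+T}\le\frac{D_q(\beta)+1}{T+1}.
\]
Choose $T$ so that the right side is below $1/8$, and put $A=2q^{T+3}$. After $k-3$ positions, the fraction of messages in lists larger than $A$ has mean at most $2\varepsilon_{k+T}$. The fraction in lists of size at most $q^2$ is at most $1/q$. So $\liminf\mu_n\ge1/2$, and (\ref{final}) gives a contradiction.
\end{proof}

\section*{4. Calculation of the magnetization.}

By analogy with [3], call the probability $m=1-P_e$ of recovering the transmitted word the magnetization. Let the rate equal the capacity, so that $k=(1-p)n$ is an integer. Then $\beta=1$ and $\Pr(S=k)$ is of order $n^{-1/2}$. For a prime power $q\ge q_0$, Theorem 1 gives $\max m=\Pr(S\ge k)+o(n^{-1/2})$. The Edgeworth expansion of the binomial law turns this into
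\begin{equation}
\max m=\frac12+\frac{2-p}{3\sqrt{2\pi n\,p(1-p)}}+o(n^{-1/2}).
\end{equation}
The maximum is over all codes with $q^k$ messages, and the correction does not depend on $q$. For independent words the coefficient of $n^{-1/2}$ is strictly smaller. It is also strictly smaller for every sequence of codes when $q\ge q_0$ is not a prime power.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A}

We set up the proof of Proposition 3 and complete it for $\beta>10^4$. We may assume $\Psi(L)<\infty$.

A column divides a set $Z$ of size $N$ into parts of sizes $N_1,\dots,N_q$, some possibly empty. By admissibility,
\begin{equation}
\rho(Z):=\frac1N\sum_{x\ne y}\Big(\alpha(\{x,y\})-\frac1q\Big)
=\frac1N\E\sum_aN_a(N_a-1)-\frac{N-1}q\ge0 ,
\end{equation}
where the first sum is over ordered pairs in $Z$. For a function $f$ with $f(0)=f(1)=0$, put
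\[
\Delta(Z)=N-1+\beta\,\E\sum_af(N_a)-f(N).
\]
Telescoping gives
\begin{equation}
\Psi(L)-f(|L|)=\sum_{t\ge0}\beta^t\,\E\sum_{Z\in\PP_t(L)}\Delta(Z).
\label{tel}
\end{equation}
The remainder tends to zero, and every sum of this form converges absolutely, as long as singletons contribute nothing. This follows from $\Psi(L)<\infty$.

Both of our choices of $f$ equal $\sigma_0(z-1)_+$ on $[0,q]$, where $\sigma_0=q/(q-\beta)$. For $1\le N\le q$ this gives
\begin{equation}
\Delta(Z)=\beta\sigma_0(\E\Theta+\rho)\ge0,\qquad
\Theta=\sum_a(N_a-1)_+\Big(1-\frac{N_a}N\Big).
\label{small}
\end{equation}
If $N=q$ and $\Delta(Z)=0$, then $Z$ is tight.

Now let $10^4<\beta<q$. We extend $\varphi_r$ to a smooth function of the list size. Put
\[
m(s)=\prod_{l\ge0}\frac{1+sq^{-l}}{1+sq^{-l}/\beta},\qquad
M(z)=\int_0^z\frac{m(s)}{1+s}\,ds,\qquad
\Sigma(z)=\int_0^\infty\frac{dM(s)}{z+s}.
\]
We have $(s+\beta)m(s)=\beta(1+s)m(s/q)$. It follows that $m(s)=O(1+s^{\log_q\beta})$, so the last integral converges for $z>0$. It also follows that
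\begin{equation}
M(qz)=\int_0^z\frac{\beta q\,m(s)}{qs+\beta}\,ds\ge\beta M(z).
\label{Mgrow}
\end{equation}
Truncate the integrals for $\Sigma(z)$ and $\Sigma(z/q)$ at $T$ and $T/q$, and use the equation for $m$. This gives
\[
(z-\beta)\Sigma(z)-\beta(z/q-1)\Sigma(z/q)=\lim_{T\to\infty}[M(T)-\beta M(T/q)] .
\]
So the left side is a constant $\Lambda$, and $z=q$ shows that $\Lambda>0$. The function $\varphi(z)=(z-1)\Sigma(z)/\Lambda$ therefore satisfies
\begin{equation}
\varphi(z)=1-1/z+\beta\left[\varphi(z)/z+(1-1/z)\varphi(z/q)\right],
\label{smooth}
\end{equation}
and $\varphi(q^r)=\varphi_r$. The integral representation shows that $\varphi$ is strictly increasing and that $z\varphi(z)$ is strictly convex. We take
\[
f(z)=\max\{0,\ \sigma_0(z-1),\ z\varphi(z)\}.
\]
It equals $z\varphi(z)$ for $z\ge q$, and is strictly greater for $1<z<q$.

Let $N\ge q$ and $\nu=N/q$. Let $\lambda$ be the increasing affine function that agrees with $\varphi$ at $\nu$ and $N$. Then
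\[
\varphi(z)-\lambda(z)=(z-\nu)(N-z)I(z),\qquad
I(z)=\frac1\Lambda\int_0^\infty\frac{(1+s)\,dM(s)}{(z+s)(\nu+s)(N+s)} .
\]
Put $\chi(z)=z(N-z)I(z)$, with $\chi(0)=0$. This function is concave on $[0,N]$. Using (\ref{smooth}) at $z=N$ and the identity $\E\sum_aN_a^2/N=\nu+1-1/q+\rho$, we obtain
\begin{equation}
\Delta(Z)\ge\beta N\lambda'\rho+\beta\,\E Q,\qquad Q=\sum_a(N_a-\nu)\chi(N_a).
\label{Qbound}
\end{equation}

We claim that
\begin{equation}
I(N)>5I(1)/q .
\label{key}
\end{equation}
For $s\ge20\nu$ we have $(1+s)/(N+s)\ge10/q$. So this range contributes at most $I(N)/2$ to the right side of (\ref{key}). The range $s\le20\nu$ contributes at most $5M(20\nu)/(\Lambda N^2)$. On the other hand, integrating over $[20\nu,20N]$ and using (\ref{Mgrow}) gives
\[
I(N)\ge\frac{(\beta-1)M(20\nu)}{500\Lambda N^2}.
\]
Since $\beta>10^4$, the claim follows.

Suppose that all parts are at most $N/2$. By (\ref{key}), $\chi(N/2)>\chi(\nu)$. By concavity, $\chi(z)-\chi(\nu)$ has the sign of $z-\nu$ on $[0,N/2]$. Hence
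\[
Q=\sum_a(N_a-\nu)(\chi(N_a)-\chi(\nu))\ge0,
\]
with equality only when all parts are equal.

Suppose instead that the largest part has size $N-b>N/2$. It contributes at least $bN^2I(N)/5$ to $Q$. Each other nonempty part has $N_a\ge1$, so together they contribute at least $-b\nu NI(1)$. By (\ref{key}), $Q\ge0$, with equality only when $b=0$.

Thus $\Delta\ge0$ for all sets, and we take $g=\Delta$. If $N>q$ and $\Delta(Z)=0$, then $\rho=0$ and the column is almost surely constant or balanced. Balanced columns occur, so equality in (\ref{Qbound}) requires $f(\nu)=\nu\varphi(\nu)$, that is, $N\ge q^2$. So $Z$ is tight.

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section*{Appendix B}

Here we prove Proposition 3 for $1\le\beta\le10^4$. In this range we need more than the constraint on pairs, because a column can be nearly constant on a large set and release a few points early. We apply (\ref{adm}) to a random set that would be an affine basis in the linear case. The resulting errors are charged to later classes.

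We use constants
\[
1\gg\eta\gg\kappa\gg\zeta\gg\theta\gg1/q,
\]
each sufficiently small in terms of the preceding ones. The letters $c,C$ and the symbols $O,\asymp$ denote or involve positive absolute constants. The letter $K$ denotes constants that may depend on $\eta,\kappa,\zeta,\theta$, but not on $q$, $r$ or the law.

\medskip\noindent{\bf The function $f$.}
Put $d_r=\varphi_r-\varphi_{r-1}$ and $d_0=0$. By (\ref{rec}),
\[
(1-\beta q^{-r})d_r=(q-1)q^{-r}+\beta(1-q^{1-r})d_{r-1}.
\]
For $r\ge1$ it follows that $d_r\ge1$, that $d_{r+1}=\beta d_r(1+O(q^{-r}))$, and that $d_r\asymp\beta^r$. Consequently
\begin{equation}
\varphi_r-\varphi_j\le(r-j+C/q)\,d_r\qquad(0\le j<r).
\label{phidiff}
\end{equation}
Let $f=0$ on $[0,1]$. On $[q^r,q^{r+1}]$, $r\ge0$, let $f$ be the linear interpolation of the values $q^r\varphi_r$ and $q^{r+1}\varphi_{r+1}$, minus
\[
\kappa(1-2^{-r})\,d_{r+1}\min(z-q^r,\,q^{r+1}-z).
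\]
The slopes of $f$ on $[q^{r-1},q^r]$ are $\varphi_r+O(\kappa)d_r$. So the slope increases by $(1+O(\kappa))d_r$ at $q^{r-1}$. It does not decrease at the midpoints, and $f$ is convex. Write
\[
\Delta=\beta\,\E J-h(N),\qquad J=\sum_af(N_a)-qf(N/q)\ge0,
\]
where $h(N)=f(N)-(N-1)-\beta qf(N/q)$.

On $[q^r,q^{r+1}]$ with $r\ge1$, the function $h$ is the linear interpolation of $\beta d_r$ and $\beta d_{r+1}$, minus
\begin{equation}
\kappa\big[(1-2^{-r})d_{r+1}-\beta(1-2^{1-r})d_r\big]\min(N-q^r,\,q^{r+1}-N).
\label{dip}
\end{equation}
The square bracket is at least $2^{-r-1}d_{r+1}$.

Call $Z$ \emph{regular of level} $r\ge1$ if $|N-q^r|\le\theta q^r$. If $N>q$ and $Z$ is not regular, then (\ref{dip}) gives $h(N)<0$, so $\Delta(Z)>0$. If $N<q$, then $\Delta(Z)\ge0$ by (\ref{small}).

\medskip\noindent{\bf Deviations of a regular set.}
Let $Z$ have level $r$. Put $\delta=|N-q^r|$ if $r\ge2$, and $\delta=(N-q)_+$ if $r=1$. For a given column, let $N-b$ be the size of its largest part. The column \emph{holds} $Z$ if $b\le\eta N$, and \emph{splits} $Z$ otherwise. Let $\pi=\pi(Z)$ be the probability of holding. Put
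\[
e=\sum_a(N_a-q^{r-1})_+-(N-q^r)_+\ge0 .
\]
Then
\begin{equation}
\sum_a(N_a-q^{r-1})_+\le e+\delta,\qquad
\sum_{a:N_a>0}|N_a-q^{r-1}|\le2e+\delta .
\label{imb}
\end{equation}
Define
\[
u(Z)=\E[e;{\rm split}]+\E[b;{\rm hold}],\qquad
v(Z)=\delta+(q^r\pi-1)_+,\qquad w(Z)=u+2^{-r}v .
\]
The quantity $N^{-1}\sum_aN_a(N_a-1)$ is at most $N-1$ for a holding column, and at most $q^{r-1}-1+e+\delta$ for a splitting one. Hence
\begin{equation}
\rho(Z)\le3(u+v).
\label{rhobound}
\end{equation}
In particular, a regular set with $N\ge q$ and $w=0$ is tight.

For $Z$ of level $r$ and $1\le i\le r$, let $W_i$ be the expected sum of $w$ over the classes of $\PP_{r-i}(Z)$ that are regular of level $i$. Put
\[
\mathcal R(Z)=\zeta\sum_{i=1}^r2^{i-r}W_i .
\]
We shall prove that
\begin{equation}
\frac{\Delta(Z)}{\beta d_r}\ge c\kappa\,w(Z)-C\mathcal R(Z).
\label{local}
\end{equation}

This suffices for the proposition. Insert (\ref{local}) in (\ref{tel}), and recall that $\beta d_r\asymp\beta^r$. A class of level $i$ at time $t$ is charged by at most one class of each level $r\ge i$, namely its ancestor at time $t-r+i$. Since $\beta^{t-r+i}\beta^r=\beta^t\beta^i$, its total charge is at most $C\zeta\beta^{t+i}w$. As $\zeta\ll\kappa$, we obtain (\ref{main}), with $g=c\kappa\beta^iw$ on regular sets of level $i$ and $g=\Delta$ on all other sets.

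\medskip\noindent{\bf Level one.}
The slope of $f$ increases at $q$ by at most $\beta\sigma_0(1-\kappa/3)$. So the calculation of (\ref{small}) gives
\[
\Delta\ge\beta\sigma_0\left[\E\Theta+\rho-(1-\kappa/3)\delta\right].
\]
For a holding column, $\Theta\ge b/2$. For a splitting column the largest part is at most $e+\delta+1$, so
\[
\Theta\ge(e+\delta)\frac bN\ge\eta e+\delta-\frac{\delta(e+\delta+1)}N\ge(\eta-\theta)e+(1-2\theta)\delta .
\]
A holding column also has $N^{-1}\sum_aN_a(N_a-1)\ge N-1-2b$. Therefore
\[
(N-1)(\pi-1/q)\le\rho+2\E[b;{\rm hold}].
\]
This gives $\pi\delta\le\delta/q+\theta(\rho+2\E[b;{\rm hold}])$ and $(q\pi-1)_+\le2\rho+4u$. Combining these bounds yields $\Delta\ge c(\eta u+\rho+\kappa\delta)$, and (\ref{local}) follows.

\medskip\noindent{\bf The cost of a column at level $r\ge2$.}
By (\ref{dip}),
\begin{equation}
\frac{\Delta}{\beta d_r}\ge\frac{\E J}{d_r}-1+c\kappa2^{-r}\delta .
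\label{start}
\end{equation}
The corner of $f$ at $q^{r-1}$ gives, for every column,
\begin{equation}
J/d_r\ge(1-C\kappa)e .
\label{splitcost}
\end{equation}
For a holding column with $b\ge1$, put $j=\max(0,\lfloor\log_qb\rfloor-1)$ and $m=r-j$. For $b=0$ put $j=0$ and $m=r$. With $\tau=b/N$ we have $2\le m\le r$ and $\tau\le\min(\eta,2q^{2-m})$. Hence
\begin{equation}
m^22^m\tau\le C\eta .
\label{mtau}
\end{equation}
Let $\sigma=\varphi_r+O(\kappa)d_r$ be the left slope of $f$ at $q^r$. Then
\begin{align*}
f(N-b)&\ge q^r\varphi_r+\sigma(N-b-q^r),\\
qf(N/q)&\le q^r\varphi_{r-1}+\sigma(N-q^r)+Cd_r\delta .
\end{align*}
By convexity, the remaining parts contribute at least $qf(b/q)\ge b\varphi_j$ to $\sum_af(N_a)$. With (\ref{phidiff}) we get, for a holding column,
\begin{equation}
J/d_r\ge q^r-(m+C\kappa)b-C\delta\ge\tfrac34q^r .
\label{holdcost}
\end{equation}
If $q^r\pi>4$, then (\ref{local}) follows at once from (\ref{start}), (\ref{splitcost}) and (\ref{holdcost}). From now on assume $q^r\pi\le4$.

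\medskip\noindent{\bf A random basis.}
Call a set \emph{good at level} $i\ge1$ if it is regular of level $i$ and has $\pi\le q^{-i/2}$. Call it good at level $0$ if it is a singleton.

Put $Z_r=Z$ and choose $x$ uniformly in $Z$. For $i=r,\dots,1$, stop if $Z_i$ is not good at level $i$. Otherwise draw a new column conditioned to split $Z_i$, let $Z_{i-1}$ be the part of $Z_i$ containing $x$, and choose $y_i$ uniformly in $Z_i\setminus Z_{i-1}$.

Let $\CC$ be the event that $Z_0$ is reached and is a singleton. On $\CC$, the set $F=\{x,y_1,\dots,y_r\}$ has $r+1$ points, and $|Z_i\setminus Z_{i-1}|\ge|Z_i|/2$ for all $i$.

Given the construction down to $Z_i$, the point $x$ is uniform on $Z_i$. Also $\prod_{l\ge1}(1-q^{-l/2})^{-1}\le2$. So for every function $\Phi\ge0$ of sets,
\begin{equation}
\E\Big[\frac{\Phi(Z_i)}{|Z_i|};\ Z_i\mbox{ is reached}\Big]\le\frac2N\,\E\sum_{Y\in\PP_{r-i}(Z)}\Phi(Y).
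\label{dom}
\end{equation}
Put $\EE=2^rq^{-r/2}\sum_{i=1}^rW_i$. For large $q$, uniformly in $r\ge2$,
\begin{equation}
Kr^2\EE\le\mathcal R(Z).
\label{ER}
\end{equation}
Let $B\subset Z$ have density $\tau$. We need three estimates:
\begin{align}
\Pr(\CC^c)&\le K\EE,\label{F1}\\
\Pr(\CC,\ z\in B)&\ge\tau-K\EE&&(z=x,y_1,\dots,y_r),\label{F2}\\
\Pr(\CC,\ y_i\in B,\ z\in B)&\le C2^{r-i}\tau^2+K\EE&&(z=x,y_1,\dots,y_{i-1}).\label{F3}
\end{align}

To prove (\ref{F1}), suppose that $Z_i$ is good. By (\ref{imb}), the conditional probability that $\big||Z_{i-1}|-q^{i-1}\big|>\theta q^{i-1}$ is at most $K(u+v)(Z_i)/|Z_i|$. A regular set $Y$ of level $l$ that is not good satisfies $1\le4q^{l/2}v(Y)/|Y|$. Sum these bounds over the levels, using (\ref{dom}).

To prove (\ref{F2}), fix a good $Z_i$ and the column that splits it. Let $p_a\le1-\eta$ be the relative sizes of its parts. For a point $s$ in part $a$,
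\[
|Z_i|\Pr(y_i=s)-1=\sum_{a'\ne a}p_{a'}\Big(\frac1{1-p_{a'}}-\frac1{1-p_a}\Big).
\]
So the conditional laws of $y_i$ and $x$ differ in total variation by at most
\[
\eta^{-2}\sum_{a,a'}p_ap_{a'}|p_a-p_{a'}|\le K(2e+\delta)/|Z_i| .
\]
Now use (\ref{dom}), (\ref{F1}) and the uniformity of $x$ on $Z$.

To prove (\ref{F3}), note that when $Z_{l-1}$ is good, $y_l$ takes each value in $Z_l$ with conditional probability at most $2/|Z_l|$. Since $x$ is conditionally uniform on $Z_l$, for distinct points $s,s'$ we get
\[
\Pr(\CC,\ y_i=s,\ z=s')\le4\,\E\big[1_{s,s'\in Z_i}\,|Z_i|^{-2};\ Z_i\mbox{ is good}\big].
\]
If $\alpha(\{s,s'\})\le2/q$, then (\ref{dom}) bounds this by $C2^{r-i}/N^2$. The number of other pairs in $Z_i$ is at most $q|Z_i|\rho(Z_i)$. By (\ref{rhobound}), (\ref{dom}) and $q\le q^{r/2}$, their total contribution is at most $K\EE$.

\medskip\noindent{\bf Use of admissibility.}
Take a column $\xi$ independent of the construction, and put
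\[
A(\xi)=\Pr(\CC,\ \xi\mbox{ is constant on }F\mid\xi).
\]
By (\ref{adm}) and (\ref{F1}),
\begin{equation}
q^r\,\E A(\xi)\ge1-K\EE .
\label{basis}
\end{equation}
We compare $q^rA$ with $J/d_r$ for three kinds of columns.

\smallskip
(i) \emph{The column holds $Z$.} Let $B$ be the complement of its largest part. If $\xi$ is constant on $F$, then either $F$ misses $B$, or both $x$ and $y_r$ lie in $B$. Apply Bonferroni's inequality to the $m+1$ points $x,y_r,\dots,y_{r-m+1}$. By (\ref{F2}), (\ref{F3}) and (\ref{mtau}),
\[
A\le1-(m+1-C\eta)\tau+Kr^2\EE .
\]
Since $q^r\tau\ge b-\delta$, comparison with (\ref{holdcost}) gives
\[
J/d_r-q^rA\ge b/2-Cr\delta-Kr^2q^r\EE .
\]
We have $\pi\le4q^{-r}$ and $q^{-r}\delta\le\EE$. So these columns contribute at least $\frac12\E[b;{\rm hold}]-Kr^2\EE$ to $\E(J/d_r-q^rA)$.

\smallskip
(ii) \emph{The column splits $Z$ and has a part larger than $\zeta N$.} Then $e\ge\zeta q^r/2$. Using only the points $x$ and $y_r$, and then (\ref{imb}),
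\[
q^rA\le\frac{q^r\sum_aN_a^2}{N(N-2q^{r-1})}
\le(1+C\theta)\big[(1-\eta)(e+\delta)+q^{r-1}\big]\le(1-\eta+C\theta/\zeta)e .
\]
By (\ref{splitcost}), $J/d_r-q^rA\ge\eta e/2$.

\smallskip
(iii) \emph{All parts are at most $\zeta N$.} Here $J/d_r\ge e/2$. We show that these columns contribute at most $C\mathcal R(Z)$ to $q^r\E A$.

Let $\Gamma$ be the part of $\xi$ containing $x$. On $\CC$, let $i$ be the largest index with $|\Gamma\cap Z_i|>\zeta|Z_i|$. Then $0\le i<r$. Given $\xi$, $x$ and the sets $Z_l$, the points $y_l$ are independent. Each $y_l$ with $l>i$ lies in $\Gamma$ with probability at most $2\zeta$. There are two cases.

In the first case, $i\ge1$, and either $\xi$ splits $Z_i$, or it holds $Z_i$ and $x$ is outside the largest part. For a splitting column, the parts of $Z_i$ larger than $\zeta|Z_i|$ contain at most $2e$ points. For a holding column, $b$ points lie outside the largest part. So, given $Z_i$, this case has probability at most $2u(Z_i)/|Z_i|$. By (\ref{dom}), it contributes at most $C(2\zeta)^{r-i}W_i/N$ to $\E A$.

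In the second case, either $i=0$, or $\xi$ holds $Z_i$ with largest part $\Gamma\cap Z_i$. We keep the factor $2\zeta$ for $l>i+1$, and use
\[
\Pr(y_{i+1}\in\Gamma\mid\xi,x,(Z_l))\le\frac{2\,|\Gamma\cap(Z_{i+1}\setminus Z_i)|}{|Z_{i+1}|}.
\]
Write $\delta'=\delta(Z_{i+1})$. For $i\ge1$, with $b$ referring to $\xi$ on $Z_i$,
\[
|\Gamma\cap(Z_{i+1}\setminus Z_i)|\le(|\Gamma\cap Z_{i+1}|-q^i-\delta')_+
+\big[\delta'+(q^i-|Z_i|)_+\big]+b .
\]
We average the three terms over the event in question.
\begin{itemize}
\item Given $Z_{i+1}$, the point $x$ falls in any specified part of relative size at most $\zeta$ with probability at most $\zeta$. Over such parts, the first term sums to at most $e$ if $\xi$ splits $Z_{i+1}$, and to at most the number of points outside the largest part if $\xi$ holds $Z_{i+1}$. Its average is thus at most $\zeta u(Z_{i+1})$.
\item The second term occurs only if $\xi$ holds $Z_i$, which has probability at most $q^{-i/2}$. Apply (\ref{imb}) to the column that produced $Z_i$. The average is at most $Cq^{-i/2}(u+v)(Z_{i+1})\le C\zeta w(Z_{i+1})$.
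\item The third term has average at most $u(Z_i)$, and $1/|Z_{i+1}|\le\zeta/|Z_i|$.
\end{itemize}
For $i=0$ the intersection has $|\Gamma\cap Z_1|-1$ points. The argument for the first term bounds its average by $\zeta(u+\delta)(Z_1)\le2\zeta w(Z_1)$.

By (\ref{dom}), the two cases together contribute at most
\[
C\zeta(2\zeta)^{r-i-1}(W_i+W_{i+1})/N
\]
to $\E A$, where $W_0=0$. Multiplying by $q^r$ and summing over $i$ gives at most $C\mathcal R(Z)$, as required.

\medskip\noindent{\bf Conclusion.}
Add (i)--(iii), and use (\ref{basis}), (\ref{ER}) and (\ref{start}). We obtain
\[
X:=\frac{\Delta}{\beta d_r}+C\mathcal R(Z)\ge\frac\eta2\,u+c\kappa2^{-r}\delta .
\]
Finally, (\ref{start}), (\ref{holdcost}) and $\pi\le4q^{-r}$ give
\[
q^r\pi-1\le\frac{\Delta}{\beta d_r}+(r+1)u\le X+(r+1)u .
\]
Together these two inequalities yield $w=u+2^{-r}v\le CX/\kappa$. This is (\ref{local}), and the proof of Proposition 3 is complete. \qed

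\section*{References}

\begin{enumerate}
\renewcommand{\labelenumi}{[\arabic{enumi}]}
\item B. Derrida, Random-energy model: an exactly solvable model of disordered systems, Phys. Rev. B 24 (1981) 2613.
\item N. Sourlas, Spin-glass models as error-correcting codes, Nature 339 (1989) 693.
\item Y. M. Hakobyan, D. B. Sahakyan, M. R. Daj, Finite size corrections on the boundary between the spin-glass and the ferromagnetic phases of Derrida's model, arXiv preprint (1996).
\item P. Elias, Coding for two noisy channels, Third London Symposium on Information Theory (1955).
\item Y. Polyanskiy, H. V. Poor, S. Verd\'u, Channel coding rate in the finite blocklength regime, IEEE Trans. Inf. Theory 56 (2010) 2307.
\item P. Moulin, The log-volume of optimal codes for memoryless channels, asymptotically within a few nats, arXiv:1311.0181.
\item Y. Altu\u{g}, A. B. Wagner, On exact asymptotics of the error probability in channel coding: symmetric channels, arXiv:1908.11419.
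\item Y. Polyanskiy, Saddle point in the minimax converse for channel coding, IEEE Trans. Inf. Theory 59 (2013) 2576.
\item L.-Z. Shen, F.-W. Fu, The decoding error probability of linear codes over the erasure channel, IEEE Trans. Inf. Theory 65 (2019) 6194.
\item C. H. Chan, Decoding error probability of the random code ensemble over the erasure channel, arXiv:2609.04688.
\item D. R. Stinson, Combinatorial techniques for universal hashing, J. Comput. Syst. Sci. 48 (1994) 337.
\item J. Simonis, A. Ashikhmin, Almost affine codes, Des. Codes Cryptogr. 14 (1998) 179.
\item A. Ashikhmin, G. Kramer, S. ten Brink, Extrinsic information transfer functions: model and erasure channel properties, IEEE Trans. Inf. Theory 50 (2004) 2657.
\item F. G. Garvan, New combinatorial interpretations of Ramanujan's partition congruences mod 5, 7 and 11, Trans. Amer. Math. Soc. 305 (1988) 47.
\item F. Buekenhout, Une caract\'erisation des espaces affins bas\'ee sur la notion de droite, Math. Z. 111 (1969) 367.
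\end{enumerate}

\end{document}
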